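# NONPARAMETRIC DISCRIMINATION: A SHORT PROOF OF THE FIX–HODGES CONSISTENCY THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ comes from one of two populations, with distributions $F$ and $G$ and densities $f$ and $g$, and we are asked to say which. When the densities are known, one fixes a constant $c>0$ and chooses $F$ exactly when $f(Z)>cg(Z)$. This is the likelihood ratio procedure $L(c)$; see Welch [1]. When they are unknown, one must rely on two independent samples,

$$X_1,\dots,X_m \ \text{ from } F,\qquad Y_1,\dots,Y_n \ \text{ from } G.$$

Fix and Hodges [2] proposed to enlarge a neighborhood of the observed point $z$ until it holds $k$ members of the pooled sample. If it then has volume $U$ and holds $M$ of the $X$'s and $N$ of the $Y$'s, they estimate $f(z)$ by $M/(mU)$ and $g(z)$ by $N/(nU)$. Their main result [2, Theorem 4] is stated after a reduction to one dimension. It says that these estimates are consistent when both densities are positive and continuous at the point, $m$ and $n$ are of the same order, $k\to\infty$, and $k/m\to0$. Our purpose is to give a simpler proof.

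The obstacle is that $M$ and $U$ are both random and are dependent. Related work may be divided according to whether it meets an obstacle of this kind.

(i) *Constant numerator.* With only one sample, $M=k$, and we have the estimate of Loftsgaarden and Quesenberry [3]. Here the classical device for sample quantiles suffices: $U\le t$ exactly when the neighborhood of volume $t$ holds at least $k$ points.

(ii) *Random numerator.* Fix and Hodges enclose $U$ between two constants, then enclose $M$ between two binomial counts, and divide. Moore and Yackel [4] carry consistency over from fixed-bandwidth kernel estimates to their one-sample nearest neighbor versions. In regression, Devroye, Györfi, Krzyżak and Lugosi [5] compare the random ball with a fixed ball whose expected content is $k$ points. Portier [6] first locates the random radius and then controls an empirical process near it. For two pooled samples, Noshad, Moon, Sekeh and Hero [7] use Poissonization to obtain rates under smoothness assumptions.

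These later papers have aims other than the theorem of [2]. The shortest proof of it that we can assemble from their methods establishes one limit for $U$ and a second for $M$; it is recorded in Section 3 for comparison.

We shall show that the method of (i) already settles the two-sample problem. The key is to write $M=k-N$. Enlarging the neighborhood can only decrease $k-N$, while it increases the volume. Hence a bound on $U$ is at once a bound on the whole quotient, and no limit for $M$, or for $U$, has to be found. The proof uses only this observation and Chebyshev's inequality. It also covers vanishing densities, for which [2] refers to a separate argument that is not given. Comparison with fixed neighborhoods is an old idea, found in [2], [4] and [5]. Our contribution is the particular comparison in Lemma 1, which we have not met elsewhere.

Section 2 fixes the conventions, and Section 3 contains the whole proof. In Section 4 we deduce the consistency of the nearest neighbor procedure with $L(c)$, for Lebesgue densities under which $f(Z)=cg(Z)$ has probability zero.

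## 2. Conventions on consistency.

All observations, including $Z$, are independent. As in [2], limits are taken as $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$, and the positive integer $k=k(m,n)$ satisfies

$$k\to\infty,\qquad k/m\to0,\qquad k/n\to0 .$$

These conditions are in force throughout. We may suppose that $k\le m+n$.

**Definition 1.** An estimate is *consistent* for a number if it converges to that number in probability. We denote this convergence by $\xrightarrow{P}$.

**Definition 2.** A sequence of discrimination procedures is *consistent with* $L(c)$ if the probability that it classifies $Z$ as $L(c)$ does tends to $1$, both when $Z$ comes from $F$ and when $Z$ comes from $G$.

Definition 2 is the stronger of the two notions considered in [2], and the one adopted there.

## 3. Consistency of the pooled-sample estimates.

In this section $X$ and $Y$ are non-negative random variables with continuous distribution functions $F$ and $G$. Put

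$$A(t)=\text{number of } X\text{'s}\le t,\qquad B(t)=\text{number of } Y\text{'s}\le t .$$

Let $U$ be the $k$th smallest value in the pooled sample, and let $M=A(U)$ and $N=B(U)$. With probability one the observations are positive and distinct, and we assume that they are. Thus $U>0$ and $M+N=k$.

We wish to compare $M/(mU)$ with the binomial estimate $A(t)/(mt)$. We do not bound their difference. We show only that they fall on the same side of a third quantity,

$$Q(t)=\frac{k-B(t)}{mt}.$$

**Lemma 1.** *Let $t>0$. If $\dfrac{A(t)}{mt}<Q(t)$, then $\dfrac{M}{mU}\le Q(t)$. Otherwise $\dfrac{M}{mU}\ge Q(t)$.*

**Proof.** The hypothesis says that $A(t)+B(t)<k$, that is, $t<U$. In that case

$$\frac{M}{mU}\ \le\ \frac{M}{mt}\ =\ \frac{k-B(U)}{mt}\ \le\ \frac{k-B(t)}{mt}.$$

If instead $t\ge U$, both inequalities are reversed. ∎

By a suitable choice of $t$ we can make $Q(t)$ approach any positive number we please. This yields the theorem.

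**Theorem 2.** *Suppose that $F(t)/t\to a$ and $G(t)/t\to b$ as $t\downarrow0$, where $0\le a,b<\infty$. Then, under the conditions of Section 2,*

$$\frac{M}{mU}\xrightarrow{P}a,\qquad \frac{N}{nU}\xrightarrow{P}b .$$

If $X$ and $Y$ have densities $f$ and $g$ on $[0,\infty)$ which are continuous at $0$, the hypothesis holds with $a=f(0)$ and $b=g(0)$. Theorem 4 of [2] is therefore included.

**Proof.** Fix $x>0$ and take

$$t=\frac{k}{mx+nb}.$$

The conditions of Section 2 give $t\to0$, $mt\to\infty$ and $nt\to\infty$. Since $A(t)$ is binomial, $A(t)/(mt)$ has mean $F(t)/t\to a$ and variance at most $\dfrac{F(t)/t}{mt}\to0$. The same reasoning applies to $B(t)/(nt)$, with limit $b$. By Chebyshev's inequality, the relation $k=mtx+ntb$, and the boundedness of $n/m$,

$$\frac{A(t)}{mt}\xrightarrow{P}a,\qquad Q(t)=x+\frac nm\left(b-\frac{B(t)}{nt}\right)\xrightarrow{P}x .$$

Now let $\varepsilon>0$. With $x=a+\varepsilon$, the first case of Lemma 1 shows that, with probability tending to $1$,

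$$\frac{M}{mU}\le Q(t)<a+2\varepsilon .$$

With $x=a-\varepsilon$, the second case shows that, with probability tending to $1$,

$$\frac{M}{mU}\ge Q(t)>a-2\varepsilon .$$

(If $a-\varepsilon\le0$, the bound $M/(mU)>a-2\varepsilon$ needs no proof.) Hence $M/(mU)\xrightarrow{P}a$. Interchanging the two samples gives the other assertion. ∎

**Remarks.** (1) If the $Y$'s are deleted, then $Q(t)=x$ exactly, and the proof becomes the usual quantile argument for the one-sample estimate $k/(mU)$. The second sample thus adds no further stage to the argument. Its only effect is to replace a constant threshold by a convergent one.

(2) The proof of [2] can itself be much shortened by the comparison used in [5]. One puts $r=k/(ma+nb)$ and proceeds in three steps.

- (a) Chebyshev's inequality for both samples at the points $(1\pm\varepsilon)r$ gives $U/r\xrightarrow{P}1$.
- (b) The bound $|M-A(r)|\le|k-A(r)-B(r)|$, with Chebyshev's inequality at the third point $r$, gives $M/(mr)\xrightarrow{P}a$.
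- (c) The second limit is divided by the first.

This is the proof mentioned in Section 1. It requires $a+b>0$. Our proof does only the probabilistic work of step (a), dispenses with steps (b) and (c), and needs no positivity.

(3) The same proof serves for any fixed number of populations which satisfy the hypothesis of Theorem 2 and have sample sizes of the same order. Let $B(t)$ count all observations $\le t$ other than the $X$'s. Replace $nb$ by $\sum_j n_jb_j$, where $n_j$ and $b_j$ are the sample size and the limit belonging to the $j$th of the other populations. Then $Q(t)-x$ is a finite sum of terms, each tending to $0$ in probability.

## 4. Application to discrimination.

We return to $p$-dimensional space, where $F$ and $G$ are distributions with Lebesgue densities $f$ and $g$. Distance is measured by any fixed norm. The reduction to one dimension and the passage from estimates to procedures follow [2]. We give the details so that nothing need be quoted from that paper.

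Let $S_t(z)$ be the closed ball with center $z$ and volume $t$. We require that

$$\frac1t\int_{S_t(z)}f\to f(z),\qquad \frac1t\int_{S_t(z)}g\to g(z)\qquad\text{as } t\downarrow0, \tag{$*$}$$

for almost every $z$. This is immediate when the densities are continuous almost everywhere, which is the case treated in [2]. For other densities it follows from Lebesgue's differentiation theorem: at almost every $z$, the averages of an integrable function over the balls $S_t(z)$ tend to its value at $z$ [8, Theorems 7.7 and 7.10]. That theorem is used only for this extension. It is well known that nearest neighbor rules need no continuity assumption; see Stone [9] and, for the use of differentiation, Devroye [10].

The procedure is as follows. Among the $k$ pooled observations nearest to $Z$, let $M$ be the number of $X$'s and $N$ the number of $Y$'s. Choose $F$ when

$$\frac Mm>c\,\frac Nn,$$

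and choose $G$ otherwise.

**Theorem 3.** *Let $F$ and $G$ have Lebesgue densities $f$ and $g$, and let the event $f(Z)=cg(Z)$ have probability zero under both. Then, under the conditions of Section 2, this procedure is consistent with $L(c)$.*

**Proof.** Fix a point $z$ at which $(*)$ holds and $f(z)\ne cg(z)$. The excluded points have probability zero under both $F$ and $G$. Let $\rho(y,z)=v\|y-z\|^p$, where $v$ is the volume of the unit ball. This function orders points by their distance from $z$, and $\rho(y,z)\le t$ exactly when $y\in S_t(z)$.

The distribution functions of $\rho(X,z)$ and $\rho(Y,z)$ are therefore the two integrals in $(*)$, which are continuous in $t$. Theorem 2 applies to these variables and gives

$$\frac1U\left(\frac Mm-c\,\frac Nn\right)\xrightarrow{P}f(z)-cg(z)\ne0 .$$

Since $U>0$, the probability that the procedure and $L(c)$ disagree at $z$ tends to $0$. As $Z$ is independent of the samples, the overall probability of disagreement is the integral of this probability with respect to $F$ or $G$. It tends to $0$ by bounded convergence. ∎

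**Remarks.** (1) Fix and Hodges admit more general functions $\rho$, assuming that $\rho(X,z)$ and $\rho(Y,z)$ have densities $f_z$ and $g_z$ which are continuous and not both zero at $0$. Theorem 2 applies unchanged, and gives consistent estimates of $f_z(0)$ and $g_z(0)$.

Suppose also that the sets $S_t=\{y:\rho(y,z)\le t\}$ shrink to $z$, and that $f$ and $g$ are continuous and not both zero at $z$. Then

$$\frac{f_z(0)}{f_z(0)+g_z(0)}=\lim_{t\downarrow0}\frac{F(S_t)}{F(S_t)+G(S_t)}=\frac{f(z)}{f(z)+g(z)},$$

so that $f_z(0)-cg_z(0)$ has the sign of $f(z)-cg(z)$. If these conditions hold for almost every $z$ under $F$ and $G$, the proof of Theorem 3 applies with nearness measured by $\rho$.

(2) In our copy of [2], the final displayed inequality points the other way, and the example of $\rho$ has a $p$th root where we have a $p$th power. We take both to be misprints.
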